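# Strategy-proof Budgeting when the Value of Money Is Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Meir proposed a VCG-like mechanism by which a community chooses a tax and divides the proceeds among $m$ public goods. Their main theorem asserts that it implements the social optimum in strictly dominant strategies. We show that the assertion fails when the agents' money coefficients are private, and we study what is achievable when these coefficients lie in $[1/\mu,\mu]$. Under the hypothesis of that theorem, the optimum is implementable if and only if $m=1$ or $\mu=1$. We give a deterministic mechanism that is strictly strategy-proof for every $\mu$, without that hypothesis.

Our main result is that this mechanism is asymptotically best possible. Let $m\ge2$, let the population be large, and let its mean preference range over a region where optima are unique and regular. Then the least worst-case welfare loss per capita of any strategy-proof mechanism, randomized or not, is $(\Gamma+o(1))\ln^2\mu$ as $\mu\to1$, for an explicit $\Gamma>0$. Our mechanism attains it with payments $O(1/n)$. With a power disutility of tax and no initial budget, we also obtain two exact bounds for every finite $\mu>1$ in large populations: the best welfare ratio for power utilities with many goods, and the best accuracy of funding levels for logarithmic utilities with any $m\ge2$.

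## 1 Introduction

A community of $n$ agents must decide how much to spend on each of $m$ public goods. Spending beyond an initial budget is financed by an equal tax. Agent $i$ has a probability vector $a_i$ of weights on the goods and a coefficient $c_i>0$ that measures how much paying hurts her. Both are private. A mechanism collects reports, chooses the spending levels, and may charge individual payments on top of the tax. Table 1 shows a profile from Wagner and Meir [15], who introduced this model.

| | $a_{i,1}$ | $a_{i,2}$ | $c_i$ |
|---|---|---|---|
| voter 1 | 0.7 | 0.3 | 0.8 |
| voter 2 | 0 | 1 | 1.3 |
| voter 3 | 0.5 | 0.5 | 1 |

*Table 1. Three voters who disagree about the goods and about money.*

### 1.1 Motivation and Main Results

The Utility-Sensitive VCG mechanism (US-VCG) of [15] chooses the decision that maximizes total valuation. Theorem 4.9 of [15] states that it is strictly dominant strategy incentive compatible (SDSIC) if optima satisfy the usual first-order (MRS) conditions. However, US-VCG converts an agent's VCG charge into money using the coefficient $c_i$ that she herself reports. The proof is valid when this coefficient cannot be misreported. When it can, voter 2 in Table 1 gains by lying (Example 4.1).

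We therefore ask how close a truthful mechanism can come to the social optimum when it knows only that $c_i\in[1/\mu,\mu]$. The argument of [15] covers $\mu=1$.

**Contribution and paper structure.** Sections 2 and 3 set up the model. All our lower bounds allow randomization and arbitrary payments. All our mechanisms are deterministic.

1. *Strict truthfulness* (Section 4). A normalized VCG mechanism with a small barrier term is SDSIC for every $\mu\le\infty$, with no MRS hypothesis.

2. *No exact repair* (Section 5.1). Under the MRS conditions with $m\ge2$ and $\mu>1$, every truthful mechanism has worst-case loss $\Omega(\min\{1,\mu-1\}^2)$ per capita, uniformly in $n\ge2$.

3. *The optimal loss* (Section 5.2, our main theorem). For $m\geq 2$, large $n$, and mean preferences in a regular region, the least worst-case loss is $(\Gamma+o(1))\ln^2\mu$ as $\mu\to1$. We compute $\Gamma$ from the utility functions. Normalized VCG attains this constant with payments $O(1/n)$.

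4. *Exact bounds for every finite $\mu>1$* (Section 6). Suppose that a tax $t$ has disutility $t^r$ with $0<r<1$, and that there is no initial budget. For utilities $X^p$ with $0<p<r$, we find the best welfare ratio that can be guaranteed for all $n$ and $m$. When $r=2p$ it is $4\mu^4/(1+\mu^4)^2$. For logarithmic utilities, we fund every good within a factor $\mu$ of its optimal level. No smaller factor is possible for large $n$, even with two goods.

### 1.2 Modeling the Value of Money

**Rates of substitution.** An agent's behavior depends only on the ratio $a_i/c_i$. This observation underlies the work of Dworczak, Kominers and Akbarpour [2] on redistribution in markets for private goods, where the designer has a prior. For public decisions among finitely many alternatives, Ma, Meir and Parkes [10] run VCG on willingness to pay in domains that allow a private money coefficient, and they extend Roberts' theorem to such domains.

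Our mechanism in Section 4 combines this familiar normalization with the payment conversion and bias terms of [15]. The new point is its optimality. That does not follow from a Roberts-type theorem, since our domain is restricted and the competing mechanisms may randomize.

**Unequal influence.** Pivato [12] notes that the pivotal mechanism favors wealthy voters, and he corrects this by reweighting wealth strata. Eguia and Xefteris [3] characterize the binary rules implemented by vote buying in large unequal societies. In our setting, the planner has no information on individual coefficients beyond their common range.

### 1.3 Further related literature

Additive concave utilities for participatory budgeting were studied by Fain, Goel and Munagala [4]. Filos-Ratsikas and Miltersen [5] study truthful approximation of normalized welfare without money. Work on VCG redistribution, such as Guo's recent result for public projects [8], keeps the efficient decision and bounds the money lost through payments. Here the loss lies in the decision itself.

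Our lower bounds start from Rochet's cyclic monotonicity [13]. Jehiel and Moldovanu [9] used the resulting integrability constraint to rule out exact efficiency with interdependent values. We make this kind of obstruction quantitative and apply it to whole blocs of agents, so that it does not weaken as $n$ grows.

## 2 Model and Preliminaries

Write $|z|=\sum_jz_j$, let $\mathbf 1$ be the all-ones vector, and let $\Delta=\{a\in\mathbb R^m_{++}:|a|=1\}$. There are $n\ge2$ agents, and bars denote averages over them. A *budget decision* is a vector $X\in\mathbb R^m_+$ of per-capita spending. It requires the tax $t=t(X)=|X|-b_0$, where $b_0\ge0$ is the initial budget per capita. This is the per-capita model of [15]. For fixed $n$, their nominal model is obtained by rescaling the arguments of the utilities.

### 2.1 Preferences

An agent of type $(a_i,c_i)\in\Delta\times[1/\mu,\mu]$ who pays $P_i$ on top of the tax has utility
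$$u_i=a_i\cdot\theta(X)-c_if(t+P_i),\qquad \theta(X)=(\theta_1(X_1),\dots,\theta_m(X_m)).$$
Here $1\le\mu\le\infty$, and $\mu=\infty$ allows every $c_i>0$. We take all weights positive to avoid the expression $0\cdot\ln0$. Our lower bounds apply a fortiori when zero weights are allowed.

**Assumption 1.** Each $\theta_j:[0,\infty)\to[-\infty,\infty)$ is continuous. On $(0,\infty)$ it is finite, $C^1$, increasing and strictly concave.

**Assumption 2.** The function $f$ is an increasing bijection of $\mathbb R$. It is $C^1$ with $f'>0$, except that $f'(z)$ may tend to $+\infty$ as $z\to0$.

**Assumption 3.** As $z\to\infty$, $\theta_j(z)=o(f(z))$ for every $j$.

These assumptions hold throughout. They follow from those of [15] once $f$ is onto, which we require so that payments defined through $f^{-1}$ exist. An *instance* is a triple $(\theta,f,b_0)$.

For $b\in\mathbb R^m_{++}$, put
$$w(b,X)=b\cdot\theta(X)-f(t(X)),\qquad W(b)=\max_Xw(b,X).$$
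The maximum exists because $w(b,X)\to-\infty$ as $|X|\to\infty$, uniformly for bounded $b$. Let $g(b)$ be the lexicographically first maximizer. The function $W$ is convex, and $\theta(g(b))$ is a subgradient of $W$ at $b$.

The *normalized type* $\beta_i=a_i/c_i$ determines the type, since $c_i=1/|\beta_i|$. It ranges over the convex set
$$T=\{z\in\mathbb R^m_{++}:1/\mu\le|z|\le\mu\}.$$
As in [15], welfare is the valuation of the budget decision and excludes the payments $P_i$. Per capita it equals
$$\bar a\cdot\theta(X)-\bar cf(t)=\bar c\,w(\beta^*,X),\qquad \beta^*:=\frac{\bar a}{\bar c}=\frac{\sum_ic_i\beta_i}{\sum_ic_i}.$$
So $g(\beta^*)$ is a social optimum.

**Definition 2.1.** An instance satisfies the *MRS conditions* if, for every $b\in\mathbb R^m_{++}$, every maximizer $X$ of $w(b,\cdot)$ satisfies $b_j\theta_j'(X_j)=f'(t(X))<\infty$ for all $j$.

**Example 2.2 (Running example, from [15]).** Let $m=2$, $b_0=0$, $\theta_j=10\ln$, and $f(t)=\sqrt t$ for $t\ge0$. The MRS conditions hold, and the social optimum is $X=(20/\bar c)^2\,\bar a$.

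## 3 Mechanisms

A *mechanism* maps each profile in $T^n$ to a possibly random decision and payments. By the revelation principle, our lower bounds also cover indirect mechanisms with dominant strategies. Under the MRS conditions a favorite decision determines the type, so our mechanisms can use the ballots of [15].

At each profile write $y=\mathbb E\,\theta(X)$ and $F=\mathbb E f(t)$. We require $y$, $F$ and $\mathbb Ef(t+P_i)$ to be finite Borel functions of the profile.

**Incentive compatible mechanisms.** A mechanism is *DSIC* if truthful reporting always maximizes expected utility. Equivalently, it maximizes $\beta_i\cdot y-\mathbb Ef(t+P_i)$. The mechanism is *SDSIC* if the truthful report is always the only maximizer.

**Welfare loss.** Every pair $(y,F)$, and every average of such pairs, satisfies
$$b\cdot y-F\le W(b)\qquad\text{for all }b\in\mathbb R^m_{++}.\tag{1}$$
Its per-capita *loss* at a profile is
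$$\mathrm{Loss}=\bar c\,\big(W(\beta^*)-\beta^*\cdot y+F\big).\tag{2}$$
Combining the two gives
$$W(\beta^*)-W(b)+(b-\beta^*)\cdot y\le \mathrm{Loss}/\bar c\qquad\text{for all }b\in\mathbb R^m_{++}.\tag{3}$$

**Observation 1.** If $\mathrm{Loss}/\bar c$ is bounded and $\beta^*$ stays in a compact subset of $\mathbb R^m_{++}$, then $(y,F)$ is bounded, independently of $n$. Indeed, (3) with $b=\beta^*\pm\delta e_j$ bounds $y$, and then (1) and (2) bound $F$.

**Blocs.** Given a partition of the agents into blocs, let $[z]=[z_1,\dots,z_K]$ be the profile in which every member of bloc $k$ has normalized type $z_k$. The next lemma is the only consequence of truthfulness that our lower bounds use.

**Lemma 3.1.** *Fix a DSIC mechanism and a compact set $\mathcal Z\subset(\operatorname{int}T)^K$. Suppose that $(y,F)$ is bounded near $\{[z]:z\in\mathcal Z\}$. For every small $h>0$ there is a smooth map $(\tilde y,\tilde F)$ on a neighborhood of $\mathcal Z$ such that:*

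1. *$(\tilde y,\tilde F)(z)$ is an average of $(y,F)$ over profiles within distance $h$ of $[z]$;*
2. *the Jacobian $\partial\tilde y/\partial z_k$ is a symmetric matrix for every $k$.*

*Proof.* Fix an agent and the reports of the others. Take a cycle $b^1,\dots,b^N,b^{N+1}=b^1$ of her types, and sum the constraints that $b^{l+1}$ does not gain by reporting $b^l$. The payments cancel, leaving Rochet's inequality
$$\sum_l y(b^l)\cdot(b^{l+1}-b^l)\le0.$$
This family of inequalities is preserved by translating the whole profile and by averaging. It therefore holds locally for the convolution $y^h$ of $y$ with a smooth probability density supported in the ball of radius $h$ in $\mathbb R^{nm}$.

Refine a closed polygon in one agent's type, and traverse it in both directions. The inequality shows that $y^h$ has zero circulation around it. Hence each $\partial y^h/\partial\beta_i$ is symmetric. Put $\tilde y(z)=y^h([z])$ and define $\tilde F$ likewise. Then $\partial\tilde y/\partial z_k$ is the sum of these symmetric matrices over bloc $k$. ∎

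We call this operation *smoothing*. It preserves (1). The expression (2) is affine in $(y,F)$, with coefficients continuous in the profile. So smoothing also preserves any upper bound on the loss, up to an error that tends to zero with $h$, uniformly on $\mathcal Z$. We always choose $h$ last.

## 4 Normalized VCG

### 4.1 Payments

US-VCG computes the VCG charge $p_i$ [1, 7, 14] from the reported valuations. If agent $i$ reports the coefficient $c'$, it sets $f(t+P_i)=f(t)+p_i/c'$. Her true utility is then her valuation of the decision minus $(c_i/c')p_i$. The proof of Theorem 4.9 in [15] applies their Lemma 4.3 to false reports, which drops the factor $c_i/c'$.

**Example 4.1 (Running example, cont.).** Use Table 1 and the Clarke pivot rule. Let voter 2 report her true weights and the coefficient $c'$, and put $S=1.8+c'$. Then $\sqrt t=60/S$ and
$$p_2=4\ln1.5+40\ln(S/2.7)+108/S-40 .$$
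Up to an additive constant, her utility is $-20\ln S-78/S-(1.3/c')p_2$. This is about $-49.776$ at the true value $c'=1.3$ and about $-49.574$ at $c'=1.5$. So US-VCG is not DSIC. By continuity, the gain persists if her zero weight is made slightly positive.

We instead use the standard payments derived from a convex potential [11, 13], measured in units of $f$. Let $\bar\beta_{-i}\in T$ be the mean normalized type of the agents other than $i$.

**Lemma 4.2.** *Consider a deterministic decision rule. Suppose that for every $i$ and $\beta_{-i}$ there is a strictly convex function $U$ on $T$ that has $y(z,\beta_{-i})$ as a subgradient at each $z$. Define $P_i$ by*
$$f(t+P_i)=\beta_i\cdot y-U(\beta_i),$$
*adding a constant to $U$ so that $P_i=0$ when $\beta_i=\bar\beta_{-i}$.*

1. *The resulting mechanism is SDSIC.*
2. *Let $\mu<\infty$. Suppose the decision is a $C^1$ function of $(\bar\beta,\bar c)$, with values in $\mathbb R^m_{++}$, on a neighborhood of a compact set. Then $P_i=O(1/n)$ as $n\to\infty$, uniformly over profiles with $(\bar\beta,\bar c)$ in that set.*

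*Proof.* Reporting $z\ne\beta_i$ gives $u_i/c_i=U(z)+(\beta_i-z)\cdot y(z,\beta_{-i})<U(\beta_i)$. Reporting truthfully gives $U(\beta_i)$. This proves part 1.

Let $y^0,t^0$ result from the report $\bar\beta_{-i}$. The two incentive constraints between this report and $\beta_i$ give
$$\bar\beta_{-i}\cdot(y-y^0)\le f(t+P_i)-f(t^0)\le\beta_i\cdot(y-y^0).$$
One report moves $(\bar\beta,\bar c)$ by $O(1/n)$, so $y-y^0$ and $t-t^0$ are $O(1/n)$. Since $f^{-1}$ is locally Lipschitz, part 2 follows. ∎

### 4.2 Definition of the mechanism

For $\eta>0$ let
$$w_\eta(b,X)=w(b,X)+\eta\sum_j\ln\frac{X_j}{1+X_j},$$
and let $w_0=w$. Define $W_\eta$ and $g_\eta$ from $w_\eta$ as before.

**Definition 4.3.** The *normalized VCG mechanism* $\mathcal N_\eta$ chooses $g_\eta(\bar\beta)$. It charges the payments of Lemma 4.2 for the potential $U(z)=nW_\eta\big((z+\sum_{k\ne i}\beta_k)/n\big)$.

For $\eta=0$ the payments satisfy
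$$f(t+P_i)=f(t)+(n-1)\big(W(\bar\beta_{-i})-w(\bar\beta_{-i},X)\big).$$
In particular, when $\mu=1$, the mechanism $\mathcal N_0$ is US-VCG with the Clarke pivot rule.

### 4.3 Incentive Compatibility

**Theorem 4.4.** *For every instance, every $\mu\le\infty$ and every $\eta>0$, the mechanism $\mathcal N_\eta$ is SDSIC. Under the MRS conditions, so is $\mathcal N_0$. If $\mu<\infty$, then $w(b,g_\eta(b))\to W(b)$ uniformly on $T$ as $\eta\to0$.*

*Proof.* The vector $\theta(g_\eta(b))$ is a subgradient of $W_\eta$ at $b$. By Lemma 4.2, it suffices to show that $W_\eta$ is strictly convex.

For $\eta>0$, every maximizer $X$ is strictly positive. Moreover $f'(t(X))<\infty$, since otherwise a small reduction of $X_1$ would improve the objective. Thus
$$b_j\theta_j'(X_j)+\frac{\eta}{X_j(1+X_j)}=f'(t(X))\qquad\text{for all }j.$$
As $\theta_j'>0$, a maximizer determines $b$. For $\eta=0$, the MRS conditions give the same conclusion. If $W_\eta$ were affine on a segment, a maximizer at the midpoint would be a maximizer at both endpoints, which is impossible.

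For the last claim, note that $g(T)$ is bounded. Evaluate $w_\eta(b,\cdot)$ at $g(b)+\eta\mathbf1$. Compared with $g(b)$, the benefit does not fall and the tax term rises by $o(1)$, uniformly in $b$. The barrier is at least $m\eta\ln\frac\eta{1+\eta}$. Hence $W(b)\ge w(b,g_\eta(b))\ge W_\eta(b)\ge W(b)-o(1)$. ∎

The proof of SDSIC also works with $\sum_i\omega_i\beta_i$ in place of $\bar\beta$, for any fixed positive weights $\omega_i$. If the coefficients are public, the choice $\omega_i=c_i/\sum_kc_k$ recovers the implementation of the social optimum claimed in [15].

**Manipulations by coalitions.** Under an SDSIC mechanism, every misreporting member of a coalition strictly gains by returning to the truth. So our mechanisms have the one-step coalition-proofness defined in [15].

## 5 The Optimal Welfare Loss

### 5.1 The social optimum is not implementable

**Theorem 5.1.** *Suppose that no single decision is optimal for all types with $c_i=1$. Then there is $\kappa>0$, depending only on the instance, such that for all $n\ge2$ and $\mu>1$, every DSIC mechanism has worst-case loss at least $\kappa\min\{1,\mu-1\}^2$.*

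*Proof.* If $W$ were affine on $\Delta$, a maximizer at one point of $\Delta$ would be a maximizer at all of them. So $W$ is not affine on $\Delta$, and hence it is not locally affine there. We can therefore choose $a^0,a^1\in\Delta$ such that, with $a^\lambda=(1-\lambda)a^0+\lambda a^1$,
$$\delta:=\tfrac12W(a^0)+\tfrac12W(a^{1/3})-W(a^{1/6})>0.$$

Let a bloc containing a fraction $\pi=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$ of the agents have normalized type $z$. Give all other agents the type $a^0$. Let $z$ range over the parallelogram
$$\{a^\lambda+sa^0:0\le\lambda\le1,\ 0\le s\le\tau\},\qquad \tau=\tau_0\min\{1,\mu-1\},$$
where $\tau_0\le\frac12$ is chosen below. This set lies in $\operatorname{int}T$.

Suppose the loss is everywhere at most $L\in(0,1]$, and smooth so that it is at most $2L$. By Observation 1, $(\tilde y,\tilde F)$ is bounded. This bound and all constants below are independent of $n,\mu,L$ and $\tau_0$.

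*Step 1: a circulation bound.* The welfare of a pair $(y,F)$ at this profile, multiplied by $|z|\le2$, is
$$\pi(z\cdot y-F)+(1-\pi)|z|(a^0\cdot y-F).$$
This expression is affine in $z$. Let $V(z)$ be its maximum over decisions, and put
$$v(z)=a^0\cdot\tilde y(z)-\tilde F(z),\qquad \xi(z)=\pi\tilde y(z)+(1-\pi)v(z)\mathbf 1.$$
The pair $(\tilde y,\tilde F)(z)$ satisfies (1) and comes within $4L$ of $V(z)$. So for all $z,z'$ in the parallelogram,
$$V(z')\ge V(z)-4L+\xi(z)\cdot(z'-z).$$

Let $z(x)$ be the 1-periodic path $a^0\to(1+\tau)a^0\to a^1+\tau a^0\to a^1\to a^0$ that traverses each side at constant speed in time $\frac14$. Take $z=z(x)$ and $z'=z(x+\sqrt L)$, and integrate over a period. The $V$ terms cancel. We have $z'-z=\sqrt L\,\dot z(x)$ except on a set of measure at most $4\sqrt L$, where the error is $O(\sqrt L)$. Consequently $\oint\xi\cdot dz\le O(\sqrt L)$.

By Lemma 3.1 and Stokes' theorem, $\oint\tilde y\cdot dz=0$. Since $|z|$ is constant on two of the sides, we obtain
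$$\int_0^\tau\big[v(a^0+sa^0)-v(a^1+sa^0)\big]\,ds\le C_1\sqrt L.\tag{4}$$

*Step 2: the integrand is large.* For a fixed $z$, let $D(\lambda)=W(a^\lambda)-a^\lambda\cdot\tilde y(z)+\tilde F(z)$. This function is convex and nonnegative, and $D(0)=W(a^0)-v(z)$. Also $D(0)+D(\frac13)-2D(\frac16)=2\delta$. Since $\pi\ge\frac13$, convexity gives $\max\{D(0),D(\pi)\}\ge\delta$.

At $z=a^0+sa^0$ we have $\beta^*=a^0+O(\tau)$, so $D(0)\le C_2(L+\tau)$. At $z=a^1+sa^0$ we have $\beta^*=a^\pi+O(\tau)$, so $D(\pi)\le C_2(L+\tau)$.

Choose $\tau_0$ with $C_2\tau_0\le\delta/4$. If $C_2L\le\delta/4$, then $D(0)\le\delta/2$ at the first point and $D(0)\ge\delta$ at the second. The integrand in (4) is then at least $\delta/2$. Thus either $L>\delta/(4C_2)$ or $L\ge(\tau\delta/(2C_1))^2$. ∎

**Corollary 5.2.** *Under the MRS conditions, some DSIC mechanism always chooses a social optimum if and only if $m=1$ or $\mu=1$. In these cases an SDSIC mechanism does so.*

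*Proof.* The proof of Theorem 4.4 shows that $W$ is strictly convex. So Theorem 5.1 applies when $m\ge2$ and $\mu>1$. If $\mu=1$, use $\mathcal N_0$. If $m=1$, then $\beta^*=1/\bar c$ is strictly increasing in $\beta_i=1/c_i$, and so is $\theta(g(\beta^*))$. Its integral in $\beta_i$ is a potential as required by Lemma 4.2. ∎

### 5.2 The sharp constant, with vanishing payments

We use the kind of regularity under which [15] obtains its $O(1/n)$ bound on payments.

**Definition 5.3.** A point $a\in\Delta$ is *regular* if $w(a,\cdot)$ has a unique maximizer, this maximizer is strictly positive, $\theta$ and $f\circ t$ are $C^2$ near it, and the Hessian of $w(a,\cdot)$ there is nonsingular.

**Lemma 5.4.** *If $a$ is regular, then for $(b,\eta)$ near $(a,0)$ with $\eta\ge0$, the maximizer $g_\eta(b)$ is unique and is a $C^1$ function of $(b,\eta)$. The function $W$ is $C^2$ near $a$, and $H(a):=\nabla^2W(a)$ is positive definite.*

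The proof is in the appendix. In particular, the regular points form an open subset of $\Delta$. For regular $a$, define
$$Q(a)=\operatorname{diag}(a)-aa^{\mathsf T},\qquad \Gamma(a)=\frac12\max_{\sigma\in\{-1,1\}^m}\sigma^{\mathsf T}Q(a)H(a)Q(a)\,\sigma .$$
We have $Q(a)\sigma=0$ exactly when $\sigma$ is constant. Thus $\Gamma(a)>0$ for $m\ge2$.

**Theorem 5.5 (Main theorem).** *Let $m\ge2$. Let $A\subset\Delta$ be a nonempty relatively open set whose closure lies in $\Delta$ and consists of regular points. Put $\Gamma=\sup_{a\in A}\Gamma(a)$. For every $\zeta>0$ there are $\mu_0>1$, $n_0$ and $C$ such that the following hold whenever $1<\mu\le\mu_0$ and $n\ge n_0$.*

*(a) Let $0<\eta\le\ln^3\mu$, or let $\eta=0$ if the MRS conditions hold. Then $\mathcal N_\eta$ is SDSIC, and at every profile with $\bar a\in A$,*
$$\mathrm{Loss}\le(\Gamma+\zeta)\ln^2\mu\qquad\text{and}\qquad|P_i|\le C/n\ \text{ for all }i.$$

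*(b) Every DSIC mechanism, randomized or not, has worst-case loss at least $(\Gamma-\zeta)\ln^2\mu$ over the profiles with $\bar a\in A$.*

*Proof of (a).* SDSIC is Theorem 4.4. Put $\varepsilon=\ln\mu$, and write $c_i=e^{-\varepsilon s_i}$ with $|s_i|\le1$. Let $\sigma_j=\sum_ia_{i,j}s_i/\sum_ia_{i,j}\in[-1,1]$. Since $|a_i|=1$, the mean of the $s_i$ is $\bar a\cdot\sigma$. Therefore, uniformly in the profile and in $n$,
$$\bar\beta_j=\bar a_j(1+\varepsilon\sigma_j)+O(\varepsilon^2),\qquad \beta^*_j=\bar a_j(1+\varepsilon\,\bar a\cdot\sigma)+O(\varepsilon^2).$$
That is, $\bar\beta-\beta^*=\varepsilon Q(\bar a)\sigma+O(\varepsilon^2)$.

By compactness, Lemma 5.4 applies uniformly near the closure of $A$. Taylor's theorem shows that the loss of the decision $g(\bar\beta)$ is
$$\bar c\,\big[W(\beta^*)-W(\bar\beta)-\nabla W(\bar\beta)\cdot(\beta^*-\bar\beta)\big]=\tfrac12\varepsilon^2\sigma^{\mathsf T}Q(\bar a)H(\bar a)Q(\bar a)\sigma+o(\varepsilon^2).$$
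A convex quadratic on the cube is maximized at a vertex, so this is at most $(\Gamma+o(1))\varepsilon^2$. Replacing $g$ by $g_\eta$ changes the loss by $O(\eta)=O(\varepsilon^3)$. The payment bound follows from Lemma 4.2, since the derivative of $g_\eta$ is bounded near the closure of $A$, uniformly for small $\eta$. ∎

For part (b), we split the population into two blocs with different priorities. We compare a profile in which the first bloc cares less about money with its mirror image, in which the second does. The optimum deviates from $g(\bar\beta)$ in opposite directions in the two cases. We show that, on average and to first order, a truthful mechanism deviates along this direction by the same amount in both.

*Proof of (b). Step 1: the profiles.* Choose $a\in A$ and a nonconstant $\sigma\in\{-1,1\}^m$ with $\frac12\sigma^{\mathsf T}Q(a)H(a)Q(a)\sigma>\Gamma-\zeta/2$. Let $\pi=\sum_{j:\sigma_j=1}a_j$. Let $a^+$ and $a^-$ be the distribution $a$ conditioned on $\sigma_j=1$ and on $\sigma_j=-1$, respectively. Then $Q(a)\sigma=2\pi(1-\pi)(a^+-a^-)$.

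Move both $a^+$ and $a^-$ the same small fraction of the way toward $a$. This gives $a^1,a^2\in\Delta$ with $\pi a^1+(1-\pi)a^2=a$, such that
$$d:=2\pi(1-\pi)(a^1-a^2)\quad\text{satisfies}\quad \mathbf 1\cdot d=0,\qquad\tfrac12d^{\mathsf T}H(a)d>\Gamma-\zeta/2 .$$

Let $\rho>0$ be small, let $n\ge1/\rho$, and put $\tau=\varepsilon-\varepsilon^2$. For small $\varepsilon$ we have $1\pm\tau\in(1/\mu,\mu)$. Form two blocs with population fractions $\pi'=\lfloor\pi n\rfloor/n=\pi+O(\rho)$ and $1-\pi'$. Give them the normalized types
$$z_1=(1+s)a^1+u_1,\qquad z_2=(1-s)a^2+u_2,$$
where $|s|\le\tau$, and $u_1,u_2\in\mathbf 1^\perp$ have norm at most $\rho$. Implied constants below do not depend on $n$, $\rho$, $\tau$ or the mechanism.

For small $\rho$ and $\tau$, these types lie in $\operatorname{int}T$. The vectors $\bar a,\bar\beta,\beta^*$ all equal $a+O(\rho+\tau)$, so in particular $\bar a\in A$. The money coefficients are $1/(1+s)$ and $1/(1-s)$. Hence $\beta^*=\omega z_1+(1-\omega)z_2$ with $\omega=\pi'-2s\pi'(1-\pi')+O(s^2)$, and
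$$\bar\beta-\beta^*=s\,d+O(\tau\rho+\tau^2).\tag{5}$$

Let $L$ be the mechanism's worst-case loss over profiles with $\bar a\in A$. We may assume $L\le\Gamma\varepsilon^2$. After smoothing, (3) holds for $\tilde y$ with right-hand side $L':=\mu(L+\tau^3)=O(\tau^2)$.

*Step 2: the deviation from normalized VCG is small.* Put $E=\tilde y-\nabla W(\bar\beta)$. Taking $b=\beta^*\pm\tau e_j$ in (3) gives $\tilde y-\nabla W(\beta^*)=O(\tau)$. By (5), $E=O(\tau)$ on the whole family.

*Step 3: on average, the deviation barely depends on $s$.* The matrices $J_k=\partial E/\partial z_k$ are symmetric, by Lemma 3.1 and the symmetry of $\nabla^2W$. Let $\psi(u_1,u_2)$ be a smooth probability density on $(\mathbf1^\perp)^2$, supported in the ball of radius $\rho$, with $\int\|\nabla\psi\|=O(1/\rho)$. Define $\Phi(s)=\int(d\cdot E)\,\psi\,du$. Then
$$\Phi'(s)=\int\big(d\cdot J_1a^1-d\cdot J_2a^2\big)\psi\,du=\int\big(a^1\cdot J_1d-a^2\cdot J_2d\big)\psi\,du .$$
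Since $d\in\mathbf1^\perp$, the vector $J_kd$ is a directional derivative of $E$ with respect to $u_k$. Integration by parts and Step 2 give $\Phi'(s)=O(\tau/\rho)$. Thus
$$\Phi(\tau)-\Phi(-\tau)=O(\tau^2/\rho).\tag{6}$$

*Step 4: comparing the mirror profiles.* Let $s=\pm\tau$, and take $b=\beta^*+sd$ in (3). Its left-hand side equals
$$\big[W(\beta^*)-W(b)-\nabla W(b)\cdot(\beta^*-b)\big]+s\,d\cdot\big(\nabla W(\bar\beta)-\nabla W(b)\big)+s\,d\cdot E .$$
The bracket is $\tau^2\big(\frac12d^{\mathsf T}H(a)d+o(1)\big)$, where $o(1)\to0$ uniformly as $\rho+\tau\to0$. By (5), the middle term is $O(\tau^2(\rho+\tau))$. Average over $\psi$ and over the two signs of $s$. By (6),
$$L'\ge\tau^2\Big(\tfrac12d^{\mathsf T}H(a)d-o(1)-O(\tau/\rho)\Big).$$
First fix $\rho$ small and take $n_0\ge1/\rho$. Then take $\mu_0$ close to 1. Since $\tau/\varepsilon\to1$, we obtain $L\ge(\Gamma-\zeta)\varepsilon^2$. ∎

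**Example 5.6 (Running example, cont.).** Every $a\in\Delta$ is regular, and $d^{\mathsf T}H(a)d=10\sum_jd_j^2/a_j$ for $d\perp\mathbf1$. Hence $\Gamma(a)=20a_1a_2$. At the mean $(0.4,0.6)$ of Table 1, this equals $4.8$.

## 6 Biased Mechanisms for a Wide Range of Coefficients

Theorem 5.5 is asymptotic in $\mu$. We now fix any $1<\mu<\infty$ and treat the two utility families that serve as examples in [15]. Throughout this section, $b_0=0$ and $f(t)=t^r$ for $t\ge0$, where $0<r<1$. Both families satisfy the MRS conditions.

Both mechanisms below choose a strictly positive decision that is smooth in $(\bar\beta,\bar c)$. By Lemma 4.2, their payments are $O(1/n)$ whenever $\bar a$ stays in a compact subset of $\Delta$.

### 6.1 Power utilities

Let $\theta_j(X_j)=X_j^p$ with $0<p<r$. Put $q=1/(1-p)$ and $\gamma=r/(r-p)$, so that $1<q<\gamma$. By Hölder's inequality,
$$W(b)=\max_{t\ge0}\big(\|b\|_q\,t^p-t^r\big)=k_0\|b\|_q^\gamma$$
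for a constant $k_0=k_0(p,r)>0$. Optimal welfare is positive, so welfare ratios are meaningful.

Let $\ell$ be the affine function that agrees with $\xi^\gamma$ at $\xi=\mu^{-2}$ and $\xi=\mu^2$. Let $R$ be the minimum of $\xi^\gamma/\ell(\xi)$ between these two points, and let $\lambda$ be the interior point at which it is attained. With $M=\mu^4$, differentiation gives
$$\lambda=\frac{\gamma\,(M^\gamma-M)}{\mu^2(\gamma-1)(M^\gamma-1)},\qquad R=\frac{\gamma^\gamma}{(\gamma-1)^{\gamma-1}}\cdot\frac{(M-1)(M^\gamma-M)^{\gamma-1}}{(M^\gamma-1)^\gamma}.$$
The number $1/R$ is the generalized Kantorovich constant. The comparison of a chord with a tangent used below is classical in that context [6].

**Theorem 6.1.** *For these utilities and all $n$ and $m$, the rule $g(\lambda\bar\beta)$ has an SDSIC implementation and obtains at least an $R$ fraction of the optimal welfare at every profile. For every $R'>R$ and all sufficiently large $n$ and $m$, no DSIC mechanism guarantees an $R'$ fraction in expectation.*

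*Proof of the guarantee.* Lemma 4.2 applies with the potential $(n/\lambda)W(\lambda\bar\beta)$. The function $\xi^\gamma-R\ell(\xi)$ has an interior minimum of zero at $\lambda$, so $R\ell$ is the tangent to $\xi^\gamma$ at $\lambda$.

Put $\xi_j=\beta_j^*/\bar\beta_j\in[\mu^{-2},\mu^2]$ and $\omega_j=\bar\beta_j^q/\|\bar\beta\|_q^q$. Then
$$\begin{aligned}w(\beta^*,g(\lambda\bar\beta))&=W(\lambda\bar\beta)+\nabla W(\lambda\bar\beta)\cdot(\beta^*-\lambda\bar\beta)\\&=W(\bar\beta)\sum_j\omega_j\big(\lambda^\gamma+\gamma\lambda^{\gamma-1}(\xi_j-\lambda)\big)=R\,W(\bar\beta)\sum_j\omega_j\ell(\xi_j)\\&\ge R\,W(\bar\beta)\sum_j\omega_j\xi_j^\gamma\ \ge\ R\,W(\bar\beta)\Big(\sum_j\omega_j\xi_j^q\Big)^{\gamma/q}=R\,W(\beta^*).\end{aligned}$$
The last inequality is Jensen's. ∎

The matching impossibility is proved in the appendix.

### 6.2 Logarithmic utilities

Let $\theta_j=k\ln$ for a constant $k>0$, as in the running example. The social optimum is $X^*=t^*\bar a$, where $t^*=(k/(r\bar c))^{1/r}$. Welfare has no natural zero here, so we compare funding levels. A mechanism has *funding factor* $\phi$ if, at every profile, $X_j^*/\phi\le X_j\le\phi X_j^*$ almost surely for all $j$.

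**Theorem 6.2.** *For these utilities, the rule $X=t^*\bar\beta$ has an SDSIC implementation and funding factor $\mu$. For every $m\ge2$, every $1\le\phi<\mu$ and all sufficiently large $n$, no DSIC mechanism has funding factor $\phi$.*

*Proof of the guarantee.* We have $X_j/X_j^*=\bar\beta_j/\bar a_j\in[1/\mu,\mu]$. With the other reports fixed, $t^*$ is an increasing function $t^*(x)$ of $x=|\beta_i|=1/c_i$. Hence
$$U(\beta_i)=kn\sum_j\big(\bar\beta_j\ln\bar\beta_j-\bar\beta_j\big)+k\int_1^{|\beta_i|}\ln t^*(x)\,dx$$
is strictly convex. Its gradient is $\theta(X)$, so Lemma 4.2 applies. ∎

Unlike the earlier rules, this one depends on $\bar c$ as well as $\bar\beta$. The matching impossibility is again in the appendix.

## 7 Concluding Remarks

Strict strategy-proofness and vanishing payments remain available when money coefficients are private. With two or more goods and the MRS conditions, exact optimality does not, and a large population does not remove the loss. Theorem 5.5 identifies the leading term of this loss in every regular region as $\mu\to1$. Section 6 gives exact guarantees for two families at every finite $\mu$.

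**Future directions.** We have not determined the optimal loss of a general instance at a fixed $\mu$, or its order near non-unique optima. The impossibility in Theorem 6.1 uses many goods, so better ratios may be possible for small $m$. Theorem 6.2 concerns funding levels, and it leaves open the optimal welfare loss for logarithmic utilities when $\mu$ is large.

## A Missing Proofs

**Proof of Lemma 5.4.** Let $(b,\eta)\to(a,0)$, and let $X$ maximize $w_\eta(b,\cdot)$. Then
$$w(b,X)\ge w_\eta(b,X)\ge w_\eta(b,g(a))\to W(a).$$
So these maximizers are bounded, and each limit point maximizes $w(a,\cdot)$. By uniqueness, they converge to $g(a)$. They therefore solve $\nabla_Xw_\eta(b,X)=0$ near $g(a)$. By the implicit function theorem, this equation has a unique local solution, which is $C^1$ in $(b,\eta)$.

It follows that $\nabla W=\theta\circ g$ is $C^1$ near $a$. Differentiating the first-order condition gives $H(a)=B(-\nabla_X^2w)^{-1}B$, where $B=\operatorname{diag}(\theta_j'(g_j(a)))$. A nonsingular Hessian at a maximum is negative definite, so $H(a)$ is positive definite. ∎

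The two remaining proofs share some notation. Let $\mathbf o=(0,1,\dots,1)/(m-1)$, and give bloc $l$ the normalized type $z_l=u_le_1+v_l\mathbf o$. After smoothing, put $Y=\tilde y_1$ and $Z=\mathbf o\cdot\tilde y$. Lemma 3.1 gives
$$\partial Y/\partial v_l=\partial Z/\partial u_l\qquad\text{for every bloc }l.\tag{7}$$

**Proof of the impossibility in Theorem 6.1.** Suppose a DSIC mechanism guarantees the fraction $R'\in(R,1]$. Fix a small $\delta\in(0,R)$. Implied constants depend only on $p,r,\mu$. Take $n\ge1/\delta$, and take $m$ so large that $\nu:=\|\mathbf o\|_q=(m-1)^{-p}\le\delta^3$.

Use two blocs, the first containing a fraction $\pi=\lceil\delta n\rceil/n\in[\delta,2\delta]$ of the agents. Let
$$u_1\in[\delta,\delta+\delta^2],\qquad u_2\in[\delta^3,2\delta^3],\qquad v_1,v_2\in[1/\mu,\mu-2\delta].$$
These types lie in $\operatorname{int}T$. Put $\chi=\pi\delta\in[\delta^2,2\delta^2]$ and $\xi=v_2/v_1$. The money coefficient of bloc $l$ is $1/(u_l+v_l)$. Hence $\beta^*=\beta_1^*e_1+v^*\mathbf o$ with $0<v^*\le\mu$, and
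$$\beta_1^*=\chi\,(\xi+O(\delta)),\qquad W(\beta^*)=k_0\chi^\gamma\big(\xi^\gamma+O(\delta)\big).$$

The loss is locally bounded and $W(\beta^*)>0$, so we can smooth while keeping
$$\beta^*\cdot\tilde y-\tilde F\ge(R'-\delta)W(\beta^*)\ge0.$$
By (1), it follows that $b\cdot\tilde y\le W(\beta^*+b)$ for every $b\ge0$. Also $\tilde y\ge0$. Taking $b=\chi e_1$ and $b=\mathbf o/\nu$ gives, respectively,
$$0\le Y\le O(\chi^{\gamma-1}),\qquad0\le Z\le O(\nu).$$

Next apply (1) with $b=\lambda\chi e_1+v^*\mathbf o$. This gives $(R'-\delta)W(\beta^*)\le W(b)+(\beta_1^*-\lambda\chi)Y$. Divide by $k_0\chi^\gamma$, and average uniformly over $(u_1,u_2)$. Writing $\bar Y(v_1,v_2)$ for the average of $Y/(k_0\chi^{\gamma-1})$, which is $O(1)$, we get
$$R'\xi^\gamma\le\lambda^\gamma+(\xi-\lambda)\bar Y(v_1,v_2)+O(\delta).\tag{8}$$

Integrating (7) over $u_l$ shows that $|\partial\bar Y/\partial v_l|\le C_\delta\,\nu$, with $C_\delta$ independent of $n$ and $m$. So for all large $m$, the function $\bar Y$ stays within $\delta$ of a constant $Y_0=O(1)$.

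The ratio $\xi$ comes within $O(\delta)$ of both $\mu^{-2}$ and $\mu^2$, where $\xi^\gamma=\ell(\xi)$. Thus (8) yields
$$R'\ell(\xi)\le\lambda^\gamma+(\xi-\lambda)Y_0+O(\delta)\qquad\text{for }\xi\in\{\mu^{-2},\mu^2\}.$$
Both sides are affine in $\xi$, so the inequality also holds at $\xi=\lambda$. There it reads $R'\le\lambda^\gamma/\ell(\lambda)+O(\delta)=R+O(\delta)$. This is a contradiction for small $\delta$. ∎

**Proof of the impossibility in Theorem 6.2.** Suppose a DSIC mechanism has funding factor $\phi<\mu$, and fix $D$ with $\ln\phi<D<\ln\mu$. Put $v^-=1/\mu$. Choose $u^+>0$ and $v^+>v^-$ such that
$$u^++v^+<\mu,\qquad\ln\frac{u^++v^+}{u^++v^-}>2D.$$
Let $N\ge2$ and $K$ be large integers, chosen below in this order. Let $n\ge N^{K+1}$ and $u^-=1/(\mu n)$.

For $l=1,\dots,K$, bloc $l$ has $N^l$ members and parameters $(u_l,v_l)\in[u^-,u^+]\times[v^-,v^+]$. All remaining agents have type $u^-e_1+v^+\mathbf o$. These types lie in $\operatorname{int}T$, and the funding guarantee makes $(y,F)$ locally bounded. Divide $y$ by $k$, which preserves (7). By continuity of $X^*$, we can smooth so that $|\tilde y_j-\ln X_j^*|\le D$ for every $j$.

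For $j\ge2$ we have $\mu^{-2}/(m-1)\le\bar a_j\le1$. Hence $|Z|\le C$, for a constant $C$ independent of $N$, $K$ and $n$.

Fix $l$. Set $u_{l'}=u^+$ for $l'<l$ and $u_{l'}=u^-$ for $l'>l$, and fix arbitrary values $v_{l'}$ for $l'\ne l$. Regard everything as a function of $(u,v)=(u_l,v_l)$. An agent with first coordinate $u^-$ has $a_{i,1}\le1/n$. Therefore
$$n\bar a_1=N^l\Big(\frac u{u+v}+\Lambda\Big),\qquad0\le\Lambda\le N^{-l}\sum_{l'=0}^{l-1}N^{l'}\le\frac2N,$$
where $\Lambda$ does not depend on $(u,v)$. Changing $v$ moves $\bar c\ge1/\mu$ by at most $\mu/N$. Consequently
$$Y(u,v^-)-Y(u,v^+)\ge\ln\frac{u/(u+v^-)+2/N}{u/(u+v^+)+2/N}-2D-O(1/N).$$

The logarithm lies in $[0,2\ln\mu]$. For $0<u\le u^+$, it converges as $N\to\infty$ to $\ln\frac{u+v^+}{u+v^-}\ge\ln\frac{u^++v^+}{u^++v^-}>2D$. Also $u^-\le1/N$. By bounded convergence, we can fix $N$ and $\delta>0$, independently of $l$, $K$, $n$ and the other $v_{l'}$, so that
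$$\delta\le\int_{u^-}^{u^+}\big[Y(u,v^-)-Y(u,v^+)\big]du=\int_{v^-}^{v^+}\big[Z(u^-,v)-Z(u^+,v)\big]dv .\tag{9}$$
The equality is (7) integrated over the rectangle.

Let $\bar Z_l$ be the mean of $Z$ when blocs $1,\dots,l$ have $u=u^+$, the later blocs have $u=u^-$, and $v_1,\dots,v_K$ are independent and uniform on $[v^-,v^+]$. Averaging (9) gives $\bar Z_{l-1}-\bar Z_l\ge\delta/(v^+-v^-)$. Summing over $l$ yields $K\delta/(v^+-v^-)\le2C$, which is false for large $K$. ∎
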